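\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\jet}{\mathbf j}
\newcommand{\Param}{\mathfrak P}
\newcommand{\Depth}{\mathfrak D}
\newcommand{\Real}{\mathfrak R}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

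\title{\bfseries Lower bounds for residual neural networks approximating semilinear heat equations with ridge-sum data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mukhammadiev and Salimova showed that residual neural networks (ResNets) with $C_\xi d^{4+\xi}\varepsilon^{-(3+\xi)}$ parameters approximate, up to $L^2$-error $\varepsilon$, the solution at a fixed time of a semilinear heat equation with a truncated Lipschitz nonlinearity and a sum of $J$ ridge functions as initial condition. We prove lower bounds in the same setting. For every $\xi>0$ and all sufficiently large but fixed $J$ and $d$, the set of these solutions has metric entropy at least $\varepsilon^{-1+\xi}$. The exponent $1$ is optimal. It is also the entropy exponent of the nonlinearities themselves, so in the worst case parabolic smoothing gains nothing. We deduce that some solutions require $\varepsilon^{-1/2+\xi}$ parameters if the sigmoidal activation is piecewise polynomial or the weights are polynomially bounded. In the latter case, size times depth is at least $\varepsilon^{-1+\xi}$. For $\tanh$ with unrestricted weights we obtain $\varepsilon^{-1/4+\xi}$. The proof constructs, in a fixed dimension, stationary solutions with nearly $1/h$ plateaus at heights spaced $h$ apart. The optimal exponent of the parameter count is not determined.
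\end{abstract}

\section{Introduction}

\subsection{The problem and the main result}

Upper bounds for neural network approximations of high-dimensional partial differential equations (PDEs) come with exponents that are rarely known to be necessary. Fix $T\in(0,\infty)$ and consider
\begin{equation}\label{eq:pde}
 \partial_tu=\tfrac12\Delta u+f(u)\quad\text{on }(0,T]\times\R^d,\qquad
 u(0,x)=g(x)=\sum_{j=1}^J\phi_j(\langle\alpha_j,x\rangle).
\end{equation}
Here $f$ is Lipschitz continuous and constant outside a bounded interval, the profiles $\phi_j$ are Lipschitz continuous with finite total variation, and the directions $\alpha_j\in\R^d$ are arbitrary. Mukhammadiev \& Salimova \cite[Theorem~5.1(ii)]{MS} approximate $u(T,\cdot)$ in $L^2([0,1]^d)$ up to error $\varepsilon$ by sigmoidal ResNets with at most $C_\xi d^{4+\xi}\varepsilon^{-(3+\xi)}$ parameters, for every $\xi>0$ and every $J$. They ask for sharper exponents. This article limits the possible improvement in $\varepsilon$.

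There is reason to expect a large improvement. The solution depends on at most $J$ linear coordinates, and it is almost two derivatives smoother than $f$. Heuristically, a bump of height and width $h$ added to $f$ changes $u$ by about $h^3$ in a region where $\nabla u$ stays away from zero. This suggests that $\varepsilon^{-1/3}$ bits describe $u(T,\cdot)$ to accuracy $\varepsilon$, whereas $f$ needs $\varepsilon^{-1}$ bits.

Our main result, Theorem~\ref{thm:main}, shows that this expectation is false. Let $\mathcal H_{J,d}(\varepsilon)$ be the $L^2$ metric entropy of the set of functions $u(T,\cdot)$ as the data range over a bounded class (Setting~\ref{set:pde}). For every $\xi>0$ there is $J_*$ such that, for $J,d\ge J_*$ and small $\varepsilon$,
\[
 \varepsilon^{-1+\xi}\le\mathcal H_{J,d}(\varepsilon)\le C_J\,(d+\varepsilon^{-1})\log(2d/\varepsilon).
\]
The number of ridges and the dimension stay fixed as $\varepsilon\to0$. Thus the least entropy exponent valid for all $J$ is exactly $1$. For ResNets we obtain the following worst-case bounds in the same range of $J,d,\varepsilon$, where $\Param$ is the number of parameters and $\Depth$ the total depth.
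\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
admissible sigmoidal activation & weights & lower bound\\
\hline
piecewise polynomial & arbitrary & $\Param\ge\varepsilon^{-1/2+\xi}$\\
logistic or $\tanh$ & arbitrary & $\Param\ge\varepsilon^{-1/4+\xi}$\\
any & at most $\exp(\varepsilon^{-\xi/2})$ & $\Param\,\Depth\ge\varepsilon^{-1+\xi}$ and $\Param\ge\varepsilon^{-1/2+\xi}$\\
\hline
\end{tabular}
\end{center}
In particular, the exponent $3$ of \cite{MS} cannot be replaced, for all $J$ and all admissible activations, by any number below $1/2$. Corollary~\ref{cor:fixed} shows that this persists for one fixed nonlinearity and fixed profiles, whatever power of $d$ is allowed. We do not close the gap between $1/2$ and $3$.

\subsection{Upper and lower bounds in the literature}

Polynomial parameter bounds for semilinear heat equations go back to Hutzenthaler et al.~\cite{HJKN}, who represent multilevel Picard estimators by ReLU networks. ResNets were treated by Baggenstos \& Salimova~\cite{BS} for linear equations, in \cite{MS} for \eqref{eq:pde}, and by Neufeld \& Nguyen~\cite{NN} for gradient-dependent nonlinearities. These results are upper bounds.

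The closest lower bound we know is due to Schaeffer~\cite{Sch}. For gradient-independent nonlinearities of smoothness $s$, he shows that $c\,\varepsilon^{-1/(s+1)}$ parameters are necessary if the weights depend continuously on the nonlinearity. That work concerns whole trajectories on bounded domains, measured in stronger norms. Here the error is measured in $L^2$ at one time, and the network may depend on the data in any way. To our knowledge, neither the entropy bound nor the parameter bounds above were known.

The passage from a large family of targets to a parameter bound is standard. We use the VC-dimension estimates of Goldberg \& Jerrum~\cite{GJ} and Karpinski \& Macintyre~\cite{KM}, following Yarotsky~\cite{Yar} and, for integral norms, Siegel~\cite{Sie}. The new part is the family of solutions.

\subsection{Plateaus and the structure of the proof}

Suppose that a stationary solution is constant, up to $h/10$, on each of $B$ boxes, with heights $0,h,\dots,(B-1)h$. On the $i$th box its Laplacian reveals the value of $f$ near $ih$. We can therefore store one bit per box in $f$ and read it from the solution. The signal has size $h^{1+o(1)}$ if the side lengths and the total volume of the boxes are $h^{o(1)}$. The task is to achieve this with $B=h^{-1+o(1)}$.

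We use a sum of $n$ staircase functions of different variables, each supplying one digit of the height. This is the principle behind Whitney's counterexample to Sard's theorem~\cite{Whi}. The staircases need high-frequency waves, which the heat flow removes from the initial condition. We generate them through the nonlinearity instead. An oscillating $f$, composed with a harmonic polynomial, emits a wave from each critical point. The frequency of the wave is set by the dependence of the critical value on the $n$ variables. The waves interact, and further critical points are used to cancel the interactions to high order. This requires $n^{O(1)}$ critical points. A polynomial in sufficiently many additional variables has that many at degree $O(\sqrt n)$, so the loss caused by its degree is negligible against the gain from $n$ digits.

Section~\ref{sec:nets} bounds the capacity of ResNets. Section~\ref{sec:heat} states two facts about \eqref{eq:pde}, one of which transfers stationary solutions to ridge-sum data. Section~\ref{sec:plateau} constructs the plateaus, and Section~\ref{sec:main} proves the main theorem.

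\section{Residual networks and their capacity}\label{sec:nets}

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_l$ for the standard basis vectors, and $\mathbb B$ for the open unit ball. We set $\sgn0=1$.

\begin{definition}[cf.\ \cite{BS,MS}]
A ResNet $\Theta$ consists of matrices $\Gamma_i$ and feedforward networks $\theta_i$, $1\le i\le k$, of matching dimensions. Its realization $\Real_a\Theta$ maps $x_0$ to $x_k$, where $x_i=\Gamma_ix_{i-1}+(\mathcal R_a\theta_i)(x_{i-1})$ and $\mathcal R_a\theta_i$ is the function computed by $\theta_i$ with activation $a$. The \emph{weights} of $\Theta$ are the entries of all its matrices and bias vectors, and $\Param(\Theta)$ is their number. The \emph{total depth} $\Depth(\Theta)\le\Param(\Theta)$ is the number of affine layers in all the $\theta_i$ together.

An activation $a\in C^1(\R,\R)$ is \emph{admissible} if it is nondecreasing and nonconstant, $a'$ has finite total variation, and $a$ has finite limits at $\pm\infty$ which it approaches at an integrable rate.
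\end{definition}

Admissible activations are bounded and Lipschitz continuous. A piecewise polynomial example (always with finitely many pieces) is $3r^2-2r^3$ on $[0,1]$, extended by constants. For $d\ge d_0$ and $\tau>0$ let
\[
 \Delta_\tau v(x)=\tau^{-2}\sum_{l=1}^{d_0}\big(v(x+\tau\mathbf e_l)-2v(x)+v(x-\tau\mathbf e_l)\big).
\]

\begin{lemma}[Capacity]\label{lem:cap}
Let $a$ be admissible, let $W,B,\Omega\ge2$ and $\varepsilon\in(0,1]$, and consider ResNets from $\R^d$ to $\R$. There is $C$, depending only on $a$ and $d_0$, for which the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $p=2$ if $a$ is piecewise polynomial, and $p=4$ if $a$ is logistic or $\tanh$. For any $z_1,\dots,z_B\in\R^d$, the ResNets with $\Param\le W$ produce at most $\exp(CW^p\log B)$ vectors $(\sgn\Delta_\tau(\Real_a\Theta)(z_i))_{i\le B}$.
\item The realizations of the ResNets with $\Param\,\Depth\le W$ and weights in $[-\Omega,\Omega]$ are covered by $\exp(CW\log(W\Omega/\varepsilon))$ balls of radius $\varepsilon$ in $C([0,1]^d)$.
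\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
The layer dimensions, with separators between blocks, form a word of length at most $2W$ over $\{0,\dots,\lfloor W\rfloor\}$. Hence there are at most $(W+1)^{2W}$ architectures, and it suffices to treat one.

For (i) we use \cite[Theorems~8.4 and~8.14]{AB}. A class of binary functions with $k$ real parameters, computed by $t$ arithmetic operations and comparisons, has VC dimension $O(kt)$. If exponentials are also allowed, the bound is $O(k^2t^2)$. The sign in (i) requires $2d_0+1$ evaluations of the network, so $k,t\le CW$, where finitely many real constants are counted as parameters. Sauer's lemma gives the claim.

For (ii), every matrix has norm at most $W\Omega$ with respect to the maximum norms. By induction over the layers, changing every weight by at most $\delta$ changes the output on $[0,1]^d$ by at most $(CW\Omega)^{C\Depth}\delta$. Now round the $\Param$ weights to a grid of mesh $\varepsilon(CW\Omega)^{-C\Depth}$.
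\end{proof}

\section{Semilinear heat equations with ridge-sum data}\label{sec:heat}

\begin{setting}\label{set:pde}
Fix $T,L\in(0,\infty)$. Let $\mathcal F$ be the set of $f\colon\R\to\R$ with $\Lip(f)\le L$ and $|f(0)|\le1$ which are constant on $(-\infty,-1]$ and on $[1,\infty)$. Let $\mathcal G_{J,d}$ be the set of ridge sums as in \eqref{eq:pde} with
\[
 \max\{\Lip(\phi_j),|\phi_j(0)|,\TV(\phi_j)\}\le1\qquad(1\le j\le J).
\]
For bounded Lipschitz $f$ and bounded continuous $g$, let $u_{f,g}$ be the unique bounded mild solution with these data; it is classical for $t>0$. Put
\[
 \mathcal S_{J,d}=\{u_{f,g}(T,\cdot)|_{[0,1]^d}:f\in\mathcal F,\ g\in\mathcal G_{J,d}\}.
\]
Let $\mathcal H_{J,d}(\varepsilon)$ be the binary logarithm of the least number of balls of radius $\varepsilon$ in $L^2([0,1]^d)$ which cover $\mathcal S_{J,d}$.
\end{setting}

These data satisfy the hypotheses of \cite[Theorem~5.1(ii)]{MS} with uniform constants. The next two lemmas are proved in Appendix~\ref{app:heat}.

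\begin{lemma}[Stability and upper entropy bound]\label{lem:upper}
Let $f,\tilde f\in\mathcal F$, let $g,\tilde g$ be bounded and continuous, and let $\mathbf W$ be a standard Brownian motion. Then
\begin{equation}\label{eq:stab}
 |u_{f,g}-u_{\tilde f,\tilde g}|(T,x)\le e^{LT}\big(\mathbb E|g-\tilde g|(x+\mathbf W_T)+T\|f-\tilde f\|_\infty\big).
\end{equation}
Moreover, $\mathcal H_{J,d}(\varepsilon)\le C(d+\varepsilon^{-1})\log(2d/\varepsilon)$ for $\varepsilon\in(0,1]$, where $C$ depends only on $J,L,T$.
\end{lemma}

\begin{lemma}[Matching a stationary solution]\label{lem:match}
Let $d,N\in\N$ and $J=\binom{N+d}d$. There are unit vectors $\alpha_1,\dots,\alpha_J$, functions $\psi_1,\dots,\psi_J\in C_c^\infty(\R)$, and $C>0$ with the following property. Suppose that $\Lip(f)\le1/C$, that $V\in C^2(\mathbb B)$ solves $\frac12\Delta V+f(V)=0$, and that $\delta=\|V\|_\infty+\|f\|_\infty<\infty$. Then there is $g=\sum_j\lambda_j\psi_j(\langle\alpha_j,\cdot\rangle)$ with $|\lambda_j|\le C\delta$ such that
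\[
 |u_{f,g}(T,x)-V(x)|\le C\delta|x|^{N+1}\qquad(|x|\le\tfrac12).
\]
\end{lemma}

\section{Approximate stationary solutions with many plateaus}\label{sec:plateau}

\begin{setting}\label{set:par}
Let $M\in\N$ and put
\[
 \gamma=\tfrac1{100},\quad I=3M+9,\quad D=(4I^2)^I,\quad m=4D,\quad K=200m(M+3)+1.
\]
Let $n\ge2m$ be large, $A=n(M+2)$, and $d_0=2m+n$. Points of $\R^{d_0}$ are written $(x,y)$ with $x\in\C^m=\R^{2m}$ and $y\in\R^n$, and $x'=\re x_1$ is the first real coordinate. Let $\mu>0$ be small and $R=\mu^{-(M+1)/n}$.

Constants $C$ may depend on $n$ but not on $\mu$, whereas $C_M$ depends only on $M$. A quantity is \emph{tame} if it is bounded by $CR^{C_M\sqrt n}$. Only finitely many exponents $C_M$ occur below. Since $R^{C_M\sqrt n}=\mu^{-C_M(M+1)/\sqrt n}$, we can and do fix $n$ so large that every tame quantity that occurs is at most $\mu^{-\gamma}$ for small $\mu$.

Let $\Lambda_1=\{k\mathbf e_j:k\in\Z,\,|k|\le A,\,j\le n\}\cup\{\pm\sqrt\mu\,\mathbf e_j:j\le n\}$, and let $\Lambda_k$ be the set of sums of $k$ elements of $\Lambda_1$. We identify a frequency $\nu=\nu'+\sqrt\mu\,\nu''$ with the pair $(\nu',\nu'')\in\Z^n\times\Z^n$. For $k$ bounded and $\mu$ small this is unambiguous and makes $\Lambda_k$ independent of $\mu$.

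Finally, let $b_{j,k}$, for $1\le j\le n$ and $0\le k\le A$, be real numbers with $|b_{j,k}|\le C$. They may depend on $\mu$ and prescribe the waves to be produced.
\end{setting}

\subsection{The harmonic background}

For $\lambda\ge0$ let $G_\lambda(x)=\int_0^\infty(4\pi t)^{-m}e^{-|x|^2/(4t)-\lambda^2t}\,dt$, the fundamental solution of $\lambda^2-\Delta$ on $\R^{2m}$. Off the origin, $G_\lambda$ is real analytic and its derivatives are continuous in $\lambda$. They are bounded uniformly in $\lambda$ outside any neighbourhood of the origin. Define the jet
\[
 \jet w=(\partial^\beta w(0))_{|\beta|<K,\ \beta_1\le1}\in\C^{D_0},
\]
where $\beta_1$ counts derivatives in $x'$ and $D_0$ depends only on $M$. If $\Delta w=\lambda^2w$ near $0$ and $\jet w=0$, then induction on $\beta_1$ shows that all derivatives of order less than $K$ vanish at $0$.

\begin{lemma}[Critical points]\label{lem:grid}
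There are sets $\mathcal Z_1,\dots,\mathcal Z_m\subset\C$, each containing $0$ and having at most $C_M\sqrt n$ elements, numbers $\lambda_i\in\C\setminus\{0\}$, and disjoint subsets $\Sigma_\nu$, $\nu\in\Lambda_D$, of $\mathcal Z\setminus\{0\}$, where $\mathcal Z=\prod_i\mathcal Z_i$, all independent of $\mu$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the harmonic polynomial
\[
 P(x)=\re\sum_{i=1}^m\mathcal P_i(x_i),\qquad
 \mathcal P_i(\zeta)=\lambda_i\int_0^\zeta\prod_{z\in\mathcal Z_i}(t-z)^{K-1}\,dt,
\]
is injective on $\mathcal Z$;
\item for every $\nu\in\Lambda_D$, the vectors $\jet G_{|\nu'|}(\cdot-s)$, $s\in\Sigma_\nu$, form a basis of $\C^{D_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
We first show that the vectors $\jet G_\lambda(\cdot-s)$, $s\ne0$, span $\C^{D_0}$. This is the usual duality argument of Runge approximation. Suppose that $q(\partial)G_\lambda=0$ off the origin, where the polynomial $q$ has degree at most one in its first variable. Then $q(\partial)G_\lambda=\tilde q(\partial)\delta_0$ for some polynomial $\tilde q$. Applying $\lambda^2-\Delta$ gives $q(\partial)=(\lambda^2-\Delta)\tilde q(\partial)$. Comparing degrees in the first variable yields $q=0$. By analyticity, almost every $D_0$-tuple of points $s$ gives a basis.

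We have $|\Lambda_D|\le(C_Mn^2)^D$ and $m=4D$, so there is $k\le C_M\sqrt n$ with $k^m\ge|\Lambda_D|$. Let $\mathcal Z_i$ consist of $0$ and points $\zeta_{i,l,r}$, where $l\le k$ and $r\le D_0$. Assign distinct tuples $(l_1,\dots,l_m)\in\{1,\dots,k\}^m$ to the frequencies $\nu$, and put
\[
 \Sigma_\nu=\{(\zeta_{1,l_1,r},\dots,\zeta_{m,l_m,r}):r\le D_0\}.
\]
The coordinates of the points of one $\Sigma_\nu$ are independent variables. Hence (ii) holds for almost every choice of the $\zeta_{i,l,r}$.

If the points of $\mathcal Z_i$ are real and distinct, then $\mathcal P_i/\lambda_i$ is strictly increasing on $\R$, because $K-1$ is even. The differences of its values on $\mathcal Z_i$ are thus nonzero polynomials in the $\zeta_{i,l,r}$. So $\mathcal P_i/\lambda_i$ is injective on $\mathcal Z_i$ for almost every choice. Then (i) holds for almost every $(\lambda_1,\dots,\lambda_m)$.
\end{proof}

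Since $|\nabla P|^2=\sum_i|\mathcal P_i'(x_i)|^2$, the critical set of $P$ is $\mathcal Z$, and $|\nabla P|$ is bounded below outside any neighbourhood of $\mathcal Z$. Put $\Sigma=\bigcup_\nu\Sigma_\nu$, and write $\nu_s=\nu$ for $s\in\Sigma_\nu$. Let $10\sigma$ be the least gap between the values of $P$ on $\mathcal Z$. Choose $r_0>0$ with $|P(x)|<\sigma$ for $|x|\le r_0$.

Tensor-product Hermite interpolation gives a holomorphic polynomial map $\mathcal Q\colon\C^m\to\C^n$ of degree at most $C_M\sqrt n$, with coefficients bounded by $C$, which at each $s\in\mathcal Z$ is constant modulo the ideal generated by the $(x_i-s_i)^{2K}$. We choose this constant to be $\nu_s$ for $s\in\Sigma$, to be $\sqrt\mu\,(b_{j,0})_{j\le n}$ for $s=0$, and to be $0$ otherwise. With $Q=\re\mathcal Q$, the \emph{background}
\[
 P(x)+\mu\,y\cdot Q(x)
\]
is harmonic in $(x,y)$. The next lemma changes coordinates so that, near the level $P(s)$, the variable $y$ only shifts the background by $\mu\,\nu_s\cdot y$. Its proof follows that of Tougeron's implicit function theorem~\cite{Tou}.

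\begin{lemma}[Straightening]\label{lem:straight}
There are smooth maps $q(x)\in\R^n$ and $\Phi(x,z)\in\R^{2m}$, defined for $|x|\le4R$ and $z\in\R^n$ with $|z|\le\sqrt\mu$, such that
\begin{equation}\label{eq:straight}
 P(\Phi(x,z))+z\cdot Q(\Phi(x,z))=P(x)+z\cdot q(x).
\end{equation}
Here $q(x)=\nu_s$ if $s\in\Sigma$ and $|P(x)-P(s)|\le2\sigma$, and $\Phi(x,z)=x$ if $z=0$ or $|x|\le r_0$. The derivatives of $q$ and $\Phi$ of order at most $I+5$ are tame.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:straight}]
Let $\tilde\chi$ be smooth, equal to $1$ on $[-2\sigma,2\sigma]$, and supported in $[-3\sigma,3\sigma]$. Put $q=Q-\sum_{s\in\Sigma}\tilde\chi(P-P(s))(Q-\nu_s)$. We claim that there are smooth matrices $\mathsf A_j,\mathsf B_j$ with tame derivatives up to order $I+5$, with $\mathsf A_j=0$ for $|x|\le r_0$, and with
\[
 Q_j-q_j=\nabla P\tp\mathsf A_j\nabla P,\qquad\nabla Q_j=\mathsf B_j\nabla P.
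\]
Near $s\in\mathcal Z$, the function $\mathcal Q_j-\mathcal Q_j(s)$ is a holomorphic combination of the squares $\mathcal P_i'(x_i)^2$. The real and imaginary parts of $\mathcal P_i'(x_i)$ are, up to sign, components of $\nabla P$. So $Q_j-Q_j(s)$ is a quadratic form in $\nabla P$ with smooth coefficients. This gives both identities near $s$, where $Q-q$ is either $Q-Q(s)$ or $0$. Away from $\mathcal Z$ we divide by $|\nabla P|^2$. A partition of unity proves the claim.

Write $p_z=P+z\cdot Q$ and $z\cdot\mathsf A=\sum_jz_j\mathsf A_j$, and similarly for $\mathsf B$. We seek $\Phi=x+Z\nabla P$ with a matrix $Z$. By Taylor's formula, \eqref{eq:straight} holds provided that
\[
 Z=-z\cdot\mathsf A-(z\cdot\mathsf B)\tp Z-Z\tp\Big(\int_0^1(1-t)\nabla^2p_z(x+tZ\nabla P)\,dt\Big)Z.
\]
All coefficients are tame and $|z|\le\sqrt\mu$. On the ball $|Z|\le\mu^{1/4}$, the right-hand side is therefore a self-map with Lipschitz constant at most $1/2$. Its fixed point is smooth in $(x,z)$ and vanishes where $z\cdot\mathsf A=0$. Differentiating the equation at most $I+5$ times gives the tame bounds.
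\end{proof}

\subsection{Linear control of the waves}

A \emph{trigonometric polynomial of degree at most $k$} is a sum $w=\sum_{\nu\in\Lambda_k}w_\nu(x)e^{\ii\nu\cdot y}$. We use the norms
\[
 \|w\|_{(l)}=\sum_\nu\|w_\nu\|_{C^{l,\gamma}(\R^{2m})},\qquad l\in\{0,2\}.
\]
The norm $\|\cdot\|_{(0)}$ is submultiplicative. A vector $c\in\C^\Sigma$ has degree at most $k$ if $c_s=0$ whenever $\nu_s\notin\Lambda_k$. Put $\|(w,c)\|=\|w\|_{(2)}+\sum_s|c_s|$.

Fix $\chi\in C_c^\infty((-\sigma,\sigma))$ with $\chi(0)=1$. Let $\kappa(x)$ be a smooth cutoff with bounded derivatives, equal to $1$ for $|x|\le2R$ and to $0$ for $|x|\ge3R$. For $s\in\Sigma$ define
\[
 o_s(x)=e^{\ii(P(x)-P(s))/\mu},\qquad e_s(x,y)=\chi(P(x)-P(s))\,o_s(x)\,e^{\ii\nu_s\cdot y}.
\]

\begin{lemma}[Linear control]\label{lem:lin}
Let $F,H$ be real trigonometric polynomials of degree at most $k\le D$. Assume that $F$ is supported in $\{r_0\le|x|\le3R\}$ with $\|F\|_{(0)}<\infty$, and that $H$ is smooth. There is a pair $(w,c)=\mathcal L(F,H)$ of degree at most $k$, with $w$ real, such that
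\begin{gather*}
 \Delta w+\kappa\re\sum_sc_se_s+F=0,\qquad\jet w_\nu=\jet H_\nu\quad\text{for all }\nu,\\
 \|(w,c)\|\le\mu^{-3\gamma}\Big(\|F\|_{(0)}+\sum_\nu|\jet H_\nu|\Big).
\end{gather*}
The map $\mathcal L$ is real-linear and does not depend on $k$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Write $\tilde e_s=\kappa\,\chi(P-P(s))\,o_s$ and set
\[
 w_\nu=G_{|\nu|}*\Big(F_\nu+\sum_{s\in\Sigma_\nu}c_s\tilde e_s\Big).
\]
We show in Appendix~\ref{app:osc} that there are constants $t_s\ne0$ with
\begin{equation}\label{eq:osc}
 \jet(G_{|\nu|}*\tilde e_s)=\mu^{2m/K}\big(t_s\,\jet G_{|\nu'|}(\cdot-s)+o(1)\big)\qquad(s\in\Sigma_\nu,\ \mu\to0).
\end{equation}
By Lemma~\ref{lem:grid}(ii), the condition $\jet w_\nu=\jet H_\nu$ is a square linear system for $(c_s)_{s\in\Sigma_\nu}$ whose inverse has norm at most $C\mu^{-2m/K}\le C\mu^{-\gamma}$. The support of $F_\nu$ gives $|\jet(G_{|\nu|}*F_\nu)|\le CR^{2m}\|F_\nu\|_\infty$.

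The norm $\|\tilde e_s\|_{C^{0,\gamma}}$ is at most $\mu^{-\gamma}$ times a tame quantity. Since $0\le G_\lambda\le G_0$ and $|\nu|\le C$, interior Schauder estimates give $\|G_{|\nu|}*\varphi\|_{C^{2,\gamma}}\le CR^2\|\varphi\|_{C^{0,\gamma}}$ for $\varphi$ supported in $\{|x|\le3R\}$. Altogether the solution operator has norm at most $\mu^{-2\gamma}$ times a tame quantity. Finally, replace $w$ by its real part. Since $F$ and $H$ are real, this gives the stated equation and preserves the jet conditions.
\end{proof}

\subsection{Cancellation of the nonlinear interactions}

\begin{proposition}[Wave synthesis]\label{prop:syn}
In Setting~\ref{set:par} there are $\mathfrak f\in C_c^\infty(\R)$ and $U\in C^{2,\gamma}(\{|x|,|y|\le R\})$ such that
\[
 |U|\le\mu^{-\gamma},\quad\|\mathfrak f\|_{C^1}\le C\mu^{2/5},\quad\supp\mathfrak f\subset\{1/C\le|v|\le C\},\quad|\Delta U+\mathfrak f(U)|\le C\mu^{M+3},
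\]
and, for $|x|\le r_0/2$ and $|y|\le R$,
\begin{equation}\label{eq:target}
 \Big|U(x,y)-\mu^{3/2}\sum_{j=1}^n\Big(b_{j,0}y_j+\sum_{k=1}^Ab_{j,k}\sin(ky_j)\cosh(kx')\Big)\Big|\le C|x|^K.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:syn}]
\emph{Step 1: The ansatz.} By Lemma~\ref{lem:straight}, $\Phi(\cdot,z)$ is within $\mu^{1/2-\gamma}$ of the identity in $C^1$. So it is a diffeomorphism onto its image, its inverse has tame derivatives, and the image of $\{|x|<2R\}$ contains $\{|x|\le R\}$. For real $w$ with $|w|\le1$ and $c\in\C^\Sigma$, define
\begin{align*}
 U(\Phi(x,\mu y),y)&=P(x)+\mu\,y\cdot q(x)+\mu\,w(x,y),\\
 \mathfrak f(v)&=\mu\re\sum_{s\in\Sigma}c_s\,\chi(v-P(s))\,e^{\ii(v-P(s))/\mu}.
\end{align*}
By \eqref{eq:straight}, $U$ is the harmonic background plus $\mu$ times the transform of $w$. At the point $(\Phi(x,\mu y),y)$, with $|x|\le2R$ and $|y|\le R$, the quantity $\mu^{-1}(\Delta U+\mathfrak f(U))$ equals
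\begin{equation}\label{eq:exact}
 \Delta w+\sum_{1\le|\beta|\le2}a_\beta(x,\mu y)\,\partial^\beta w
 +\re\sum_sc_s\,\chi\big(P-P(s)+\mu\,\nu_s\cdot y+\mu w\big)\,e^{\ii w}\,o_s\,e^{\ii\nu_s\cdot y}.
\end{equation}
To check the last sum, note that $q=\nu_s$ where $|P-P(s)|\le2\sigma$. Elsewhere both $\chi(U-P(s))$ and the cutoff in \eqref{eq:exact} vanish, because $\mu\,y\cdot q$, $\mu\,\nu_s\cdot y$ and $\mu w$ tend to zero uniformly.

The coefficients $a_\beta(x,z)$ come from the chain rule. They vanish for $|x|\le r_0$ and have tame derivatives up to order $I+3$. Since $\Phi(\cdot,0)$ is the identity and $\partial_y=\mu\,\partial_z$, the $C^1$-norm of $a_\beta(\cdot,0)$ is $\mu$ times a tame quantity.

\emph{Step 2: A polynomial model.} Let $\mathsf s$ be the Taylor polynomial of $\arcsin$ of degree $I$, and put $Y_j=\sqrt\mu\,\mathsf s(\sin(\sqrt\mu\,y_j))$. Then $Y$ has degree at most $I$, and
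\[
 \|Y\|_{(0)}\le C\sqrt\mu,\qquad|Y-\mu y|\le C\sqrt\mu\,(\sqrt\mu R)^{I+1}\quad(|y|\le R).
\]
Let $\hat a_\beta$ be the Taylor polynomial of degree $I$ of $a_\beta(x,\cdot)$ at $0$, evaluated at $Y$. Define
\begin{align*}
 \hat e_s(w)&=o_s\,e^{\ii\nu_s\cdot y}\sum_{k=0}^I\frac{\chi^{(k)}(P-P(s))}{k!}(\nu_s\cdot Y+\mu w)^k\sum_{l=0}^I\frac{(\ii w)^l}{l!},\\
 \mathcal N(w,c)&=\kappa\Big(\sum_\beta\hat a_\beta\,\partial^\beta w+\re\sum_sc_s\big(\hat e_s(w)-e_s\big)\Big).
\end{align*}
Then $\mathcal N(w,c)$ is real and supported in $\{r_0\le|x|\le3R\}$, and $\mathcal N(0,0)=0$. If $(w,c)$ has degree at most $k\ge1$, then $\mathcal N(w,c)$ has degree at most $4I^2k$.

Consider pairs of degree at most $D$ with $\|(w,c)\|\le\mu^{2/5}$. For these, Taylor's theorem shows that \eqref{eq:exact} differs from
\begin{equation}\label{eq:model}
 \Delta w+\kappa\re\sum_sc_se_s+\mathcal N(w,c)
\end{equation}
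by at most $C(\mu^{I/2-\gamma}+\mu^{2I/5})\le C\mu^{I/3}$ on $\{|x|\le2R,\,|y|\le R\}$. Moreover, up to tame factors,
\begin{gather*}
 \|\kappa\hat a_\beta\|_{(0)}\lesssim\mu^{1/2},\qquad
 \|\kappa(\hat e_s(w)-e_s)\|_{(0)}\lesssim\mu^{2/5-\gamma},\\
 \|\kappa(\hat e_s(w)-\hat e_s(\tilde w))\|_{(0)}\lesssim\mu^{-\gamma}\|w-\tilde w\|_{(0)}.
\end{gather*}
The factor $\mu^{-\gamma}$ comes from the H\"older norm of $o_s$. Hence, on these pairs, $\mathcal N$ is Lipschitz from $\|\cdot\|$ to $\|\cdot\|_{(0)}$ with constant at most $\mu^{2/5-2\gamma}$.

\emph{Step 3: A finite iteration.} Let $H=\sqrt\mu\sum_j\sum_{k\ge1}b_{j,k}\sin(ky_j)\cosh(kx')$, which is harmonic and of degree at most $1$. Starting from $(w^0,c^0)=0$, put
\[
 (w^{k+1},c^{k+1})=\mathcal L\big(\mathcal N(w^k,c^k),H\big),\qquad0\le k\le I.
\]
This pair has degree at most $(4I^2)^k\le D$, so every step is defined. The first iterate has norm at most $C\mu^{1/2-3\gamma}\le\frac12\mu^{2/5}$. Each further step multiplies the norm of the increment by at most $\mu^{2/5-5\gamma}\le\mu^{1/3}$. By induction all iterates have norm at most $\mu^{2/5}$.

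Take $(w,c)=(w^{I+1},c^{I+1})$. Then \eqref{eq:model} equals $\mathcal N(w^{I+1},c^{I+1})-\mathcal N(w^I,c^I)$, which is bounded by $\mu^{I/3}=\mu^{M+3}$. This proves the residual estimate. The bounds for $U$ and $\mathfrak f$ follow from their definitions.

For $|x|<r_0$ all sources vanish, so $w_\nu-H_\nu$ solves $\Delta v=|\nu|^2v$ there. It is bounded by $C$ and has zero jet. Interior estimates give $|w-H|\le C|x|^K$ for $|x|\le r_0/2$. In that region $U=P+\mu\,y\cdot Q+\mu w$, with $|P|\le C|x|^K$ and $|Q-Q(0)|\le C|x|^K$. Since $\mu R\le1$, we obtain \eqref{eq:target}.
\end{proof}

\begin{proposition}[Plateaus]\label{prop:plateau}
In Setting~\ref{set:par} there are an integer $B\in[\mu^{-M}/C,\mu^{-M}]$, functions $f_0\in C_c^\infty(\R)$ and $V\in C^{2,\gamma}(\overline{\mathbb B})$, and translates $E_0,\dots,E_{B-1}\subset\R^{d_0}$ of one axis-parallel box such that, with $h=\mu^2/B$:
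\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|V\|_\infty+\|f_0\|_{C^1}\le\mu^{1/3}$ and $\supp f_0\subset\{\mu\le|v|\le\mu^{1/3}\}$;
\item $|\frac12\Delta V+f_0(V)|\le\mu^{M+3}$ on $\mathbb B$;
\item $|V-ih|\le h/10$ on $E_i$, so that the boxes are disjoint;
\item the boxes lie within distance $C\mu^{1/n}$ of the origin, their sides have length at least $\mu$, and their total volume is at least $\mu^4$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:plateau}]
Let $S$ be the primitive of $(1-\cos\zeta)^A$ which vanishes at $0$, divided by the mean of that function. Then
\[
 S(\zeta)=\zeta+\sum_{k=1}^AS_k\sin(k\zeta),\qquad|S(2\pi l+\zeta)-2\pi l|\le C|\zeta|^{2A+1}
\]
for $l\in\Z$ and complex $|\zeta|\le1$. Put $\mathsf b=\lfloor\mu^{-M/n}\rfloor$ and $B=\mathsf b^n$. Apply Proposition~\ref{prop:syn} with $b_{j,k}=\mathsf b^{j-1-n}S_k/(2\pi)$, where $S_0=1$, and define
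\[
 V(X)=\sqrt\mu\,U(RX),\qquad f_0(v)=\tfrac12\sqrt\mu\,R^2\,\mathfrak f(v/\sqrt\mu).
\]
Since $R^2\le\mu^{-\gamma}$, assertions (i) and (ii) follow. By \eqref{eq:target},
\[
 V\big((x,y)/R\big)=\frac h{2\pi}\sum_{j=1}^n\mathsf b^{j-1}\re S(y_j+\ii x')+O(|x|^K).
\]
Write $i=\sum_ji_j\mathsf b^{j-1}$ with digits $0\le i_j<\mathsf b$. Let $E_i$ consist of the points $(x,y)/R$ for which $|y_j-2\pi i_j|\le\mu^{1/n}$ for all $j$ and every real coordinate of $x$ has modulus at most $\mu^{1/(2m)}$. Since $n\ge2m$, on $E_i$ we have
\[
 |V-ih|\le C\big(\mu^{(2A+1)/n}+\mu^{K/(2m)}\big)\le C\mu^{2M+4}\le h/10.
\]
Finally, $\mathsf b/R\le\mu^{1/n}$, the sides have length at least $\mu^{1/(2m)}/R\ge\mu$, and the total volume is
\[
 2^{d_0}B\mu^2R^{-n-2m}\ge C^{-1}\mu^3R^{-2m}\ge\mu^4.\qedhere
\]
\end{proof}

Only $B$ and $h$ carry powers of $\mu$ that grow with $M$. The powers in the side lengths and in the volume do not, and this is what produces the exponent $1$.

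\section{Main theorem}\label{sec:main}

\begin{theorem}[Entropy and parameter lower bounds]\label{thm:main}
Assume Setting~\ref{set:pde} and let $\xi\in(0,\frac14)$. There is $J_*\in\N$ with the following property. For every admissible $a$ there is $\varepsilon_0>0$ such that, for all $J,d\ge J_*$ and $\varepsilon\in(0,\varepsilon_0]$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item With $C$ depending only on $J,L,T$,
\[
 \varepsilon^{-1+\xi}\le\mathcal H_{J,d}(\varepsilon)\le C(d+\varepsilon^{-1})\log(2d/\varepsilon).
\]
\item Let $p=2$ if $a$ is piecewise polynomial, and $p=4$ if $a$ is logistic or $\tanh$. In these cases there is $v\in\mathcal S_{J,d}$ such that every ResNet $\Theta$ with $\|\Real_a\Theta-v\|_{L^2([0,1]^d)}\le\varepsilon$ satisfies
\[
 \Param(\Theta)\ge\varepsilon^{-1/p+\xi}.
\]
\item There is $v\in\mathcal S_{J,d}$ such that every ResNet $\Theta$ with $\|\Real_a\Theta-v\|_{L^2([0,1]^d)}\le\varepsilon$ and weights of modulus at most $\exp(\varepsilon^{-\xi/2})$ satisfies
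\[
 \Param(\Theta)\,\Depth(\Theta)\ge\varepsilon^{-1+\xi},\qquad\text{and hence}\qquad\Param(\Theta)\ge\varepsilon^{-1/2+\xi}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in (i) is Lemma~\ref{lem:upper}. Choose $M$ with $12/(M+12)<\xi/4$, put $\mu=(2\varepsilon)^{1/(M+12)}$, and apply Proposition~\ref{prop:plateau}. For small $\varepsilon$,
\begin{equation}\label{eq:B}
 3\varepsilon^{-1+\xi/4}\le B\le\varepsilon^{-1},\qquad h\ge\mu^{M+2}.
\end{equation}
The constants below do not depend on $\mu$, $J$, or $d$.

\emph{Step 1: Storing $B$ signs.} Let $\psi\in C_c^\infty((-\frac12,\frac12))$ equal $1$ on $[-\frac14,\frac14]$. For $\omega\in\{-1,1\}^B$ put
\[
 f_\omega(v)=f_0(v)+\mu h\sum_{i=0}^{B-1}\omega_i\,\psi(v/h-i).
\]
Then $\|f_\omega\|_{C^1}\le C\mu^{1/3}$ and $\supp f_\omega\subset[-\mu^{1/3},\mu^{1/3}]$, so $f_\omega\in\mathcal F$. The Dirichlet Green operator of $\mathbb B$ is bounded on $L^\infty$. The contraction principle therefore gives a solution $V_\omega\in C^2(\mathbb B)\cap C(\overline{\mathbb B})$ of $\frac12\Delta V_\omega+f_\omega(V_\omega)=0$ with the boundary values of $V$, and
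\[
 \|V_\omega-V\|_\infty\le C(\mu^{M+3}+\mu h)\le h/10.
\]
On $E_i$ we have $|V_\omega-ih|\le h/5$, and $f_0$ vanishes at these values. Hence
\[
 \tfrac12\Delta V_\omega=-\mu h\,\omega_i\quad\text{on }E_i.
\]
The function $V_\omega(X)-ih+\mu h\omega_i|X|^2/d_0$ is harmonic in $E_i$ and bounded by $h$. Let $E_i'$ be the concentric box with half the side lengths. Within distance $\mu/8$ of $E_i'$, the fourth derivatives of $V_\omega$ are at most $Ch\mu^{-4}$. With $\tau=\mu^3$ we get $|\Delta_\tau V_\omega-\Delta V_\omega|\le C\mu^2h$ on $E_i'$.

\emph{Step 2: Passing to ridge-sum data.} Apply Lemma~\ref{lem:match} in dimension $d_0$ with $N=n(M+11)$, and put $J_*=\binom{N+d_0}{d_0}\ge d_0$. We obtain ridge sums $g_\omega$ with unit directions, whose profiles have supremum norm, Lipschitz constant and total variation at most $C\mu^{1/3}$. The solutions $v_\omega=u_{f_\omega,g_\omega}(T,\cdot)$ satisfy $|v_\omega-V_\omega|\le C\mu^{M+11}$ on all boxes. The resulting error in $\Delta_\tau$ is at most $C\mu^{M+5}\le C\mu^3h$. Consequently,
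\begin{equation}\label{eq:read}
 |\Delta_\tau v_\omega+2\mu h\,\omega_i|\le\mu h\quad\text{on }E_i'.
\end{equation}
Translate the origin to the centre of $[0,1]^{d_0}$, which only translates the profiles. Regard all functions as independent of the remaining $d-d_0$ variables, and multiply the boxes by $[0,1]^{d-d_0}$. Then $v_\omega\in\mathcal S_{J,d}$ for $J,d\ge J_*$, and \eqref{eq:read} remains valid.

\emph{Step 3: Reading the signs.} Suppose that for every $\omega$ we are given a Borel function $\Psi_\omega$ with $\|\Psi_\omega-v_\omega\|_{L^2([0,1]^d)}\le2\varepsilon=\mu^{M+12}$. We claim that there are points $z_0,\dots,z_{B-1}$ with
\begin{equation}\label{eq:patterns}
 \#\big\{(\sgn\Delta_\tau\Psi_\omega(z_i))_i:\omega\in\{-1,1\}^B\big\}\ge2^{B/3}.
\end{equation}
Call $z\in E_i'$ \emph{bad} for $\omega$ if $\sgn\Delta_\tau\Psi_\omega(z)\ne-\omega_i$. By \eqref{eq:read}, $|\Delta_\tau(\Psi_\omega-v_\omega)|\ge\mu h$ at such a point. Chebyshev's inequality bounds the measure of the bad set by
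\[
 C\tau^{-4}\mu^{2M+24}(\mu h)^{-2}\le C\mu^6.
\]
The boxes $E_i'$ have total volume at least $2^{-d_0}\mu^4$. Choose the $z_i$ uniformly at random in $E_i'$. For each $\omega$, the expected number of bad $z_i$ is at most $C\mu^2B\le B/16$. So some choice has at most $B/8$ bad points for at least half of all $\omega$. A Hamming ball of radius $B/8$ has at most $2^{0.55B}$ elements. There are thus at least $2^{0.45B-1}\ge2^{B/3}$ sign vectors, which proves \eqref{eq:patterns}.

\emph{Step 4: Counting.} By \eqref{eq:patterns} and \eqref{eq:B}, any cover of $\{v_\omega\}$ by $L^2$-balls of radius $2\varepsilon$ has at least $2^{B/3}\ge2^{\varepsilon^{-1+\xi/4}}$ members. This proves (i).

If (ii) failed for every $v_\omega$, then \eqref{eq:patterns} and Lemma~\ref{lem:cap}(i) would give $B\le C\varepsilon^{-1+p\xi}\log B$. This contradicts \eqref{eq:B} for small $\varepsilon$.

If (iii) failed for every $v_\omega$, then Lemma~\ref{lem:cap}(ii), with $W=\varepsilon^{-1+\xi}$ and $\Omega=\exp(\varepsilon^{-\xi/2})$, would cover $\{v_\omega\}$ by $\exp(C\varepsilon^{-1+\xi/2})$ balls of radius $2\varepsilon$. This is again a contradiction. The last assertion follows from $\Depth\le\Param$.
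\end{proof}

\section{Consequences and examples}

The hard data in Theorem~\ref{thm:main} depend on $\varepsilon$. In \cite{MS} the nonlinearity and the profiles are fixed, and only the directions vary with $d$. That freedom is enough.

\begin{corollary}[One fixed instance]\label{cor:fixed}
Let $\xi\in(0,\frac14)$, and let $a$ and $p$ be as in Theorem~\ref{thm:main}\textup{(ii)}. There are $J$, a nonlinearity $f\in\mathcal F$, profiles $\phi_1,\dots,\phi_J$ as in Setting~\ref{set:pde}, directions $\alpha_j^d\in\R^d$, and numbers $\varepsilon_d\le e^{-d}$ such that the following holds for all large $d$. Every ResNet which approximates the corresponding solution $u_d(T,\cdot)$ up to $L^2([0,1]^d)$-error $\varepsilon_d$ has at least $\varepsilon_d^{-1/p+\xi}$ parameters. In particular, this family admits no parameter bound $Cd^\eta\varepsilon^{-r}$ with $r<1/p-\xi$, for any $C$ and $\eta$.
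\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Use the proof of Theorem~\ref{thm:main} with $\xi/2$ in place of $\xi$ and accuracy $2\varepsilon_d$. Let $J=J_*$, and consider $d\ge J_*\ge5$; smaller $d$ play no role. We obtain data $f_d$ and $g_d^*=\sum_j\psi_{d,j}(\langle\alpha_j,\cdot\rangle)$, with unit vectors $\alpha_j$, whose solution $u_d^*$ needs at least $\varepsilon_d^{-1/p+\xi}$ parameters at accuracy $2\varepsilon_d$. Choose $\varepsilon_d\le e^{-d}$ so small that $\supp f_d\subset[-8^{-d},8^{-d}]$ and that $\|u_d^*\|_\infty$, $\|\psi_{d,j}\|_\infty$ and $\TV(\psi_{d,j})$ are at most $8^{-d}$.

The summands of $f=\sum_df_d(\cdot-2^{-d})$ have disjoint supports, so $f\in\mathcal F$. Add the constant $2^{-d}$ to $\psi_{d,1}$. The solution for the new data and the nonlinearity $f$ is $2^{-d}+u_d^*$. It needs the same number of parameters, since the constant can be absorbed in the last bias.

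Let $\chi_d\in C_c^\infty(\R\setminus\{0\})$ take values in $[0,1]$, have total variation $4$, and equal $1$ on $\{\delta_d\le|r|\le1/\delta_d\}$. Put
\[
 \phi_j(r)=\sum_d(\chi_d\psi_{d,j})(r/t_d),\qquad\alpha_j^d=t_d\alpha_j,
\]
where $t_d$ grows so fast that the dilated cutoffs have disjoint supports and all summands are $1$-Lipschitz. Then $\phi_j(0)=0$ and $\TV(\phi_j)\le\sum_{d\ge5}(5\cdot8^{-d}+4\cdot2^{-d})\le1$. Moreover, $\phi_j(t_dr)=\psi_{d,j}(r)$ for $\delta_d\le|r|\le1/\delta_d$, and the two differ by at most $2$ elsewhere. If $\delta_d$ is small enough, \eqref{eq:stab} shows that $u_d(T,\cdot)$ is within $\varepsilon_d$ of $2^{-d}+u_d^*(T,\cdot)$ on $[0,1]^d$.
\end{proof}

\begin{remark}[Several ridges are necessary]
For $J=1$ the solution at time $T$ is a function of one linear coordinate. By Schauder estimates, it is bounded in $C^{2,\beta}$ for every $\beta<1$. The classical entropy bounds of \cite{KT} then give $\mathcal H_{1,d}(\varepsilon)\le C_{d,\xi}\,\varepsilon^{-1/3-\xi}$. The entropy exponent therefore really changes with the number of ridges. Our $J_*$ is very large, and we have not tried to reduce it.
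\end{remark}

\section{Conclusion}

In the ridge-sum setting of \cite{MS}, the least entropy exponent valid for every number of ridges is $1$, the same as for the Lipschitz nonlinearities. No ResNet parameter exponent below $1/2$ is valid for all admissible activations and all $J$. With polynomially bounded weights and polylogarithmic depth, no exponent below $1$ is valid for all $J$, whatever the admissible activation. By the upper entropy bound, larger lower bounds cannot come from a larger packing of the solution set. The exact parameter exponent, and the entropy exponent for a given $J\ge2$, are not determined here.

\appendix

\section{Proofs of the parabolic estimates}\label{app:heat}

Write $\mathsf P_t=e^{t\Delta/2}$ and $\mathcal IF(t)=\int_0^t\mathsf P_{t-r}F(r)\,dr$.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The difference $w$ of the two solutions satisfies
\[
 |w(t)|\le\mathsf P_t|g-\tilde g|+T\|f-\tilde f\|_\infty+L\,\mathcal I|w|(t).
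\]
Apply $\mathsf P_{T-t}$, evaluate at $x$, and use Gronwall's inequality. This gives \eqref{eq:stab}.

For the entropy bound we assign a code to each pair of data. Record the values of $f$ on a grid of mesh $\varepsilon$ in $[-1,1]$, rounded to accuracy $\varepsilon$. Write each ridge as $\psi(\langle e,x\rangle)$ with $|e|=1$, $\TV(\psi)\le1$ and $|\psi|\le2$. By the Jordan decomposition, $\psi$ is within $2\varepsilon$ of a constant plus a difference of two sums $\varepsilon\sum_{k\le1/\varepsilon}\mathbf 1_{[r_k,\infty)}$, with $r_k\in[-\infty,\infty]$. Record the constant to accuracy $\varepsilon$ and the coordinates of $e$ to accuracy $\varepsilon^2/d$. Record the $r_k$, clipped to $|r_k|\le\sqrt d+1/\varepsilon$, to accuracy $\varepsilon$. This uses $C(d+\varepsilon^{-1})\log(2d/\varepsilon)$ bits.

Let $x\in[0,1]^d$ and $Z=x+\mathbf W_T$. Clipping changes an indicator $\mathbf 1\{\langle e,Z\rangle\ge r_k\}$ with probability at most $C\varepsilon$. If $|e-\tilde e|\le\varepsilon^2/\sqrt d$ and $|r-\tilde r|\le\varepsilon$, then the indicators belonging to $(e,r)$ and $(\tilde e,\tilde r)$ differ with probability at most
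\[
 \mathbb P(|\langle e,Z\rangle-r|\le2\varepsilon)+\mathbb P(|\langle e-\tilde e,Z\rangle|>\varepsilon)\le C\varepsilon.
\]
Here we used the bounded density of $\langle e,Z\rangle$ and $\mathbb E|Z|\le C\sqrt d$. By \eqref{eq:stab}, data with the same code have solutions within $C\varepsilon$ of each other on $[0,1]^d$. Rescaling $\varepsilon$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
\emph{Step 1: Ridge sums realize all jets.} Suppose that a polynomial $q$ of degree at most $N$ satisfies $q(\partial)\mathsf P_T[\psi(\langle\alpha,\cdot\rangle)](0)=0$ for all unit vectors $\alpha$ and all $\psi\in C_c^\infty(\R)$. By dominated convergence, the same holds for $\psi(r)=e^{\ii kr}$. Hence $q(\ii k\alpha)=0$ for all $k$ and $\alpha$, and $q=0$. So there are $J$ such ridge functions whose span $\mathcal E$ has a basis $(g^\beta)_{|\beta|\le N}$ with $\partial^{\beta'}\mathsf P_Tg^\beta(0)=\delta_{\beta\beta'}$ for $|\beta'|\le N$.

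Put $\rho(t,x)=\min\{1,|x|+\sqrt{T-t}\}$. For a caloric function, time derivatives are spatial Laplacians. Taylor's theorem therefore gives $|\mathsf P_tg^\beta|\le C\rho^{|\beta|}$ on $[0,T]\times\R^d$.

\emph{Step 2: A weighted linear estimate.} Let $\|F\|_*=\sup|F|/\rho^{N+1}$. We construct a linear map $F\mapsto g_F\in\mathcal E$ with
\begin{equation}\label{eq:weighted}
 \|g_F\|_\infty+\|\mathsf P_tg_F+\mathcal IF\|_*\le C\|F\|_*.
\end{equation}
The argument is the familiar subtraction of Taylor polynomials; cf.\ \cite{CF}. Assume $\|F\|_*=1$, and let $F_k$ be the restriction of $F$ to $\{2^{-k-1}<\rho\le2^{-k}\}$, for $k\ge0$. Then $|\mathcal IF_k|\le C2^{-k(N+3)}$, because for $k\ge1$ the support of $F_k$ has duration at most $4^{-k}$.

The function $\mathcal IF_k$ is caloric in a backward parabolic cylinder at $(T,0)$ of radius $c2^{-k}$, where $c$ depends only on $T$. Hence $\lambda_{k,\beta}=\partial^\beta\mathcal IF_k(T,0)$ satisfies $|\lambda_{k,\beta}|\le C2^{-k(N+3-|\beta|)}$ for $|\beta|\le N$. Put
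\[
 g_k=-\sum_{|\beta|\le N}\lambda_{k,\beta}g^\beta,\qquad w_k=\mathsf P_tg_k+\mathcal IF_k.
\]
By Step~1, $|w_k|\le C2^{-k(N+3)}(1+2^k\rho)^N$. For $\rho\ge c2^{-k-1}$ this is at most $C4^{-k}\rho^{N+1}$. In the cylinder, $w_k$ is caloric and its derivatives of parabolic order at most $N$ vanish at $(T,0)$. Interior estimates thus give the same bound for $\rho\le c2^{-k-1}$. Summing over $k$ proves \eqref{eq:weighted} with $g_F=\sum_kg_k$.

\emph{Step 3: The fixed point.} Let $\tilde V(t,x)$ be $V(x)$ times a smooth cutoff which is supported in $(0,T]\times\{|x|\le\frac34\}$ and equals $1$ on $[T/2,T]\times\{|x|\le\frac12\}$. By the interior gradient estimate for $V$, the function
\[
 F^0=-\partial_t\tilde V+\tfrac12\Delta\tilde V+f(\tilde V)
\]
is bounded by $C\delta$. It vanishes on $[T/2,T]\times\{|x|\le\frac12\}$, so $\|F^0\|_*\le C\delta$. For continuous $w$ with $\|w\|_*<\infty$, put $F(w)=F^0+f(\tilde V+w)-f(\tilde V)$. By \eqref{eq:weighted}, the map
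\[
 w\longmapsto\mathsf P_tg_{F(w)}+\mathcal IF(w)
\]
is a contraction with constant $1/2$ if $\Lip(f)$ is small enough. Its fixed point satisfies $\|w\|_*\le C\delta$. The function $\tilde V+w$ is the bounded solution with initial value $g=g_{F(w)}\in\mathcal E$, whose coefficients are at most $C\delta$. Evaluating at $t=T$ completes the proof.
\end{proof}

\section{Proof of the oscillatory integral formula}\label{app:osc}

We prove \eqref{eq:osc}. A component of its left-hand side is $\int\varphi\,o_s\,dx$, where $\varphi(x)$ is a component of $\jet G_{|\nu|}(\cdot-x)$ multiplied by $\kappa\,\chi(P-P(s))$. The support of $\varphi$ lies in $\{r_0\le|x|\le3R\}$ and contains no critical point of $P$ other than $s$. Split $\varphi$ by a fixed cutoff near $s$. Away from $s$, one integration by parts along $\nabla P/|\nabla P|^2$ bounds the integral by $\mu$ times a tame quantity. This is $o(\mu^{2m/K})$.

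Near $s$ there are holomorphic coordinates with $\mathcal P_i(x_i)-\mathcal P_i(s_i)=\zeta_i^K$. After rescaling, the remaining integral is
\[
 \mu^{2m/K}\int_{\C^m}e^{\ii\vartheta(\zeta)}\,\tilde\varphi(\mu^{1/K}\zeta)\,d\zeta,\qquad\vartheta(\zeta)=\re\sum_i\zeta_i^K.
\]
The amplitude $\tilde\varphi$ has fixed compact support and is bounded in $C^1$. Its value at $0$ is $\varphi(s)$ times a fixed positive Jacobian.

Using a fixed cutoff near $\zeta=0$, integrate by parts once outside it along $\nabla\vartheta/|\nabla\vartheta|^2$. This vector field is homogeneous of degree $1-K$. The gradient of $\tilde\varphi(\mu^{1/K}\zeta)$ is $O(|\zeta|^{-1})$ uniformly in $\mu$ and tends to zero pointwise. The new integrand is therefore $O(|\zeta|^{-K})$, which is integrable since $K>2m$. By dominated convergence, the integral equals $c_*\tilde\varphi(0)+o(1)$, with $c_*$ independent of the amplitude.

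To identify $c_*$, take a product of radial functions as amplitude. With $J_0$ the Bessel function, Weber's integral \cite[10.22.43]{DLMF} gives
\[
 c_*=\Big(2\pi\int_0^\infty J_0(r^K)\,r\,dr\Big)^m=\Big(\frac{2^{2/K}\pi\,\Gamma(1/K)}{K\,\Gamma(1-1/K)}\Big)^m>0.
\]
Since $|\nu|\to|\nu'|$ as $\mu\to0$, formula \eqref{eq:osc} follows.\qed

\end{document}
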